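\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1.1in]{geometry}

\newtheorem{proposition}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\newcommand{\CV}{\mathrm{CV}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\I}{\mathbb{I}}

\title{On the accuracy of cross-validation \\ for empirical risk minimisation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The error of a classifier fitted by empirical risk minimisation (ERM) is commonly estimated by $k$-fold cross-validation. However, it has not been known how the mean squared error (MSE) of this estimate depends jointly on the sample size $n$, the number of folds $k$ and the VC dimension $d$. We determine, up to absolute constants, the largest and the smallest distribution-free MSE among all ERM algorithms on classes of dimension $d\leq n$. They are $(d+\sqrt{dk})/n$ and $(\sqrt{k}+d/k^2)/n$, respectively. It follows that no ERM algorithm and no number of folds can yield an MSE of smaller order than $d^{1/5}/n$, and that the histogram classifier attains this order with about $d^{2/5}$ folds. For the hardest classes, cross-validation is rate-optimal among all estimators if and only if $k=O(d)$. The lower bounds hold however the algorithm breaks ties, and however many splits of the sample are averaged.
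\end{abstract}

\section{Introduction}

Stone (1974) proposes to assess a prediction method by withholding parts of the sample in turn and predicting them from the rest. Since every observation is used for testing, one may hope that such cross-validation (CV) is as accurate as an independent test sample of the same size $n$, whose MSE is at most $1/(4n)$ for classification. But each observation that tests one fit also trains the others, and none of these fits is the one eventually put to use.

The number of folds $k$ governs both effects. With few folds, the training sets are much smaller than the sample, which causes bias. With many folds, the test sets are small, and their errors need not cancel. See Kohavi (1995) for the experiments behind the customary $k=10$, and Arlot and Celisse (2010) for a review.

One line of theory starts from the stability of the algorithm, following Rogers and Wagner (1978) and Devroye and Wagner (1979). In particular, Kale et al.\ (2011) and Kumar et al.\ (2013) bound the covariance between folds by the sensitivity of the fitted loss to the training data. Without stability, Blum et al.\ (1999) show that $k$-fold CV is at least as accurate as a single hold-out of size $n/k$, for the average error of the $k$ fits.

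Another line starts from the complexity of the class. For ERM on a class of Vapnik--Chervonenkis (VC) dimension $d$, the training error already has MSE $O(d/n)$. Kearns and Ron (1999) ask for a ``sanity check'' that CV is not much worse. They prove that leave-one-out deviates by at most $\delta^{-1}\sqrt{d/n}$ with probability $1-\delta$, up to logarithmic factors. Cornec (2017) obtains tail bounds for general splitting schemes, which combine this type of inequality with the exponential bound for a single hold-out. Integrating such tails gives an MSE of at most $(d+\sqrt{dk})/n$ times logarithmic factors.

Nachum et al.\ (2026) pose the minimax problem for the MSE of $k$-fold CV. They show that the order is $\sqrt{k}/n$ for the majority algorithm, which is ERM over the two constant classifiers, and they obtain a lower bound of this order for ERM algorithms in general. Thus, CV cannot match an independent test sample if $k$ grows with $n$.

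However, this lower bound does not involve the class, and it allows an MSE of order $1/n$ when $k$ is small. Between it and the upper bound lies a power of $d$, as well as the logarithms, and the gap is too wide to tell how $k$ should be chosen. As far as we know, neither side has been shown to be sharp in $d$.

We address three questions: (i) how large can the distribution-free MSE of CV be for ERM on a class of dimension $d$, (ii) how small can it be, if both the class and the algorithm are chosen favourably, and (iii) what can be gained by choosing the number of folds? All three are answered up to absolute constants. For every ERM algorithm on every class of dimension $1\leq d\leq n$, we prove that $k$-fold CV satisfies
\begin{equation} \label{main}
c\,\frac{\sqrt{k}+d/k^2}{n} ~\leq~ \sup_P \MSE ~\leq~ C\,\frac{d+\sqrt{dk}}{n} ~,
\end{equation}
and we give a class and an algorithm that attain each side for all $n$ and $k$.

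Section \ref{sec:upper} gives the upper bound, and Section \ref{sec:select} shows that it is attained when the best of $2^d$ classifiers is selected. Section \ref{sec:lower} gives the lower bound and shows that it is attained by the histogram classifier. Section \ref{sec:folds} concerns the number of folds, and Section \ref{sec:final} concludes.

\section{Cross-validation of ERM} \label{sec:upper}

Let $Z_i$ be independent with distribution $P$, for $i\in s=\{1,\ldots,n\}$ and $n\geq 2$. Let $\ell(h,z)\in[0,1]$ be the loss of $h\in\cH$. In classification, $z=(x,y)$ with binary $y$, and $\ell(h,z)=\I(h(x)\neq y)$. Write
\[
L(h)=\int \ell(h,z)\,dP(z), \qquad L^*=\inf_{h\in\cH}L(h), \qquad \Lambda_J(h)=\sum_{i\in J}\ell(h,Z_i)
\]
for the risk, its infimum and the total loss on $J\subseteq s$.

An \emph{ERM algorithm} returns, for each training set $J$, a minimiser $h_J$ of $\Lambda_J$ over $\cH$. The choice among minimisers may depend in any way on $J$, on the data in $J$, and on a random seed independent of the data. We assume that minimisers exist, and that the usual measurability conditions hold. The target of estimation is the risk $L(h_s)$ of the fit on the whole sample.

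Fix a test size $1\leq m\leq n/2$, and let $k=n/m$. A \emph{splitting design} is a probability distribution $q$ on the subsets $I\subset s$ of size $m$. It yields
\[
\CV=\sum_I q(I)\,\frac{1}{m}\Lambda_I(h_{s\setminus I})
\qquad\text{and}\qquad
\MSE=E\{\CV-L(h_s)\}^2 .
\]
The design may itself be drawn at random, independently of the data and the seed, as in Monte Carlo CV. We condition on it throughout. This loses nothing, because the distributions and priors used for our lower bounds do not depend on $q$.

\paragraph{Definition} A splitting design is \emph{balanced} if it is a mixture of designs, each of which gives equal weight to $\lfloor n/m\rfloor$ disjoint test sets.

\medskip
Ordinary $k$-fold CV, repeated $k$-fold CV and leave-$m$-out are all balanced. Our upper bounds hold for every balanced design, and our lower bounds hold for every design. We use $c$ and $C$ for positive absolute constants, which may change from line to line, and $\asymp$ for equality up to such constants. All proofs are in Appendix \ref{app:proof}.

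\subsection{Stability under deletion of a fold}

Two quantities control the MSE. The first measures the change of risk when a test set is deleted,
\[
B=\max_I E\{L(h_{s\setminus I})-L(h_s)\}^2 .
\]
The second measures the change of the loss function when another test set is deleted as well,
\[
V=\max_{I\cap I'=\emptyset} E\,\Var_Z\big\{\ell(h_{s\setminus I},Z)-\ell(h_{s\setminus(I\cup I')},Z)\big\},
\]
where $|I|=|I'|=m$ and the inner variance is over a new $Z\sim P$. We need $V$ only when $k\geq3$, and set $V=0$ otherwise.

\begin{lemma} \label{lem:cov}
Under any balanced design, $\MSE\leq 2/n+2V/m+2B$.
\end{lemma}

This is the covariance argument of Kale et al.\ (2011) and Kumar et al.\ (2013), stated for whole folds, and it does not use ERM. The difficulty is to bound $V$, since a minimiser can jump to a distant member of the class when a single observation is deleted. Let $\omega\geq 0$ be any number such that
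\begin{equation} \label{omega}
E\{L(h_J)-L^*\}^2\leq\omega^2 \quad\text{whenever } |J|\geq n/3,
\qquad\text{and}\qquad L^*-\tfrac1n E\Lambda_s(h_s)\leq\omega .
\end{equation}

\begin{lemma} \label{lem:stab}
Every ERM algorithm satisfies $V\leq 27\,\omega\sqrt m$.
\end{lemma}

The reason is as follows. If the two fits in the definition of $V$ differ appreciably, then the one with less training data will often do better on the test set $I$ by chance. Its advantage there is at most the amount by which it falls short of minimising the loss on the whole sample, and the mean of this shortfall is only $O(m\omega)$. Caponnetto and Rakhlin (2006) prove asymptotic stability of ERM on Donsker classes from the related fact that distant near-minimisers are unlikely. Here we need the explicit factor $\sqrt m$, where deleting one observation at a time would give $m$.

\subsection{An upper bound for every ERM algorithm}

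\begin{proposition} \label{prop:upper}
For any loss in $[0,1]$, any ERM algorithm and any balanced design,
\[
\MSE\leq \frac2n+4\omega^2+54\,\omega\sqrt{\frac kn}~.
\]
\end{proposition}

From now on we consider binary classification. We use the standard fact that a class of VC dimension $d\geq1$ satisfies
\begin{equation} \label{VC}
E\sup_{h\in\cH}\big\{\Lambda_J(h)/|J|-L(h)\big\}^2\leq Cd/|J|
\end{equation}
for every $P$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1).

\begin{coro} \label{cor:upper}
For any ERM algorithm on a class of VC dimension $d\geq 1$ and any balanced design, $\sup_P\MSE\leq C(d+\sqrt{dk})/n$.
\end{coro}

\section{Selecting the best of many classifiers} \label{sec:select}

Let $M=2^d$. The \emph{selection class} consists of the $M$ classifiers $x\mapsto x_j$ on the feature space $\{0,1\}^M$. It describes any situation where the best of $M$ given classifiers is selected on the sample. Its VC dimension is at most $\log_2 M=d$. It is exactly $d$, since the class shatters the $d$ points whose $j$th coordinates spell out the binary digits of $j-1$.

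The two terms of Corollary \ref{cor:upper} have different causes. The first cannot be avoided by any method.

\begin{proposition} \label{prop:any}
Let $1\leq d\leq n$. For any ERM algorithm on the selection class, and any estimator $\hat L$ based on the sample and the seed,
\[
\sup_P E\{\hat L-L(h_s)\}^2\geq c\,d/n .
\]
\end{proposition}

Gastpar et al.\ (2024) study when the error of an algorithm can be estimated at all. Feldman et al.\ (2026) prove a constant lower bound for selection among $2^n+1$ coordinates, by hiding one perfect coordinate among uninformative ones. To cover every $d\leq n$, we hide a proportion of slightly better coordinates, chosen so that the winner could well be of either kind.

The second term is caused by CV itself, through near ties.

\begin{example} \label{ex:majority}
Consider the majority algorithm with fair labels and even $n$, as in Nachum et al.\ (2026). The two labels are equally frequent with probability of order $n^{-1/2}$. In that case, deleting any observation gives the majority to the other label, so leave-one-out returns 1 although the risk is $\frac12$. Hence $\MSE\geq c\,n^{-1/2}$.
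\end{example}

To generalise the example, call $P$ \emph{symmetric} if, on its support, the class reduces to $M\geq2$ classifiers of risk $\frac12$ whose vector of losses is exchangeable. Let $\cT$ be the sorted vector of their total losses on $s$. Let $j_1$ and $j_2$ be the best and the second best, with ties ordered by index. Denote by $\Gamma=\Lambda_s(j_2)-\Lambda_s(j_1)$ their gap, and by $N$ the number of observations on which they disagree.

\begin{lemma} \label{lem:tie}
There is an absolute constant $c_0\in(0,1)$ with the following property. Let
\[
g=\lceil c_0\sqrt m\,\rceil \qquad\text{and}\qquad \cE=\{\Gamma\leq g,~E(N\mid\cT)\geq n/4\}.
\]
For any symmetric $P$, any ERM algorithm and any splitting design,
\[
\MSE\geq \frac{c_0^2}{2m}\Pr(\cE)-\frac{C\log M}{n}~.
\]
\end{lemma}

In the proof we treat the sample as a finite population, from which any given test set is a simple random sample. A near tie is a property of that population. It raises the conditional mean of every split, which is why averaging more splits cannot remove its effect.

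With two classifiers, the gap is typically of order $\sqrt n$. With $2^d$ independent classifiers, it is of order $\sqrt{n/d}$, so near ties are about $\sqrt d$ times as frequent.

\begin{proposition} \label{prop:select}
Let $1\leq d\leq n$. For any ERM algorithm on the selection class and any splitting design, $\sup_P\MSE\geq c(d+\sqrt{dk})/n$.
\end{proposition}

\section{Histogram classification} \label{sec:lower}

Any class of VC dimension $d$ shatters some $d$ points. When $P$ is supported on them, every ERM algorithm takes a majority vote at each point, apart from ties. The behaviour of these votes therefore limits what CV can achieve on any class.

\subsection{A lower bound for every ERM algorithm}

Consider a point of mass $\mu>0$, at which the Bayes label has probability $(1+\beta)/2$, where $0\leq\beta\leq1$. If $\beta=0$, fix either label as the Bayes label. Among $r$ observations, let $S_r$ be the number of votes at this point for the Bayes label minus the number against it. If ties are settled by a fair coin, the other label is chosen with probability
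\[
e(r)=\Pr(S_r<0)+\tfrac12\Pr(S_r=0).
\]

\begin{lemma} \label{lem:walk}
(a) For $r\geq0$, we have $e(r)-e(r+1)=\frac12\mu\beta\Pr(S_r=0)$.

\noindent (b) For $r\geq1$ and $j\leq0$, we have
\[
\Pr(S_r\leq0)\leq \exp(-r\mu\beta^2/2)
\qquad\text{and}\qquad
\Pr(S_r=j)\leq \exp(-r\mu\beta^2/2)/\sqrt{r\mu}~.
\]
(c) If $n\mu\geq1$ and $\beta^2=1/(4n\mu)$, then $\Pr(S_r=0)\geq 1/(24\sqrt{n\mu})$ for every even $r\leq n$.
\end{lemma}

Part (a) gives the slope of the learning curve exactly. Summing it over the $d$ points and the $m$ withheld observations gives a bias of order $k^{-1}\sqrt{d/n}$. Meanwhile, Lemma \ref{lem:tie} at a single point gives the term $\sqrt k/n$ of Nachum et al.\ (2026), now for any splitting design.

\begin{proposition} \label{prop:lower}
Let $1\leq d\leq n$. For any class of VC dimension $d$, any ERM algorithm and any splitting design, $\sup_P\MSE\geq c(\sqrt k+d/k^2)/n$.
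\end{proposition}

\subsection{Attaining the lower bound}

The \emph{histogram classifier} is ERM over all the labellings of $d$ cells, a class of VC dimension $d$. Ties, including empty cells, are settled by independent fair coins. There is one coin for each cell, which is shared by all the fits.

\begin{proposition} \label{prop:hist}
For the histogram classifier and any balanced design,
\[
\sup_P\MSE\leq C(\sqrt k+d/k^2)/n .
\]
\end{proposition}

The selection class and the histogram class have the same size and the same VC dimension. They differ in the consequence of a near tie. In the former it can change the classifier on half of the feature distribution, whereas in the latter it changes one cell.

\section{Choosing the number of folds} \label{sec:folds}

We have now established \eqref{main} and the sharpness of both its sides. Table \ref{tab:rates} lists some special cases.

\begin{table}[ht]
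\centering
\caption{Order of $\sup_P\MSE$ under balanced designs, $1\leq d\leq n$.} \label{tab:rates}
\begin{tabular}{lcccc} \toprule
& $k\asymp1$ & $k\asymp d^{2/5}$ & $k\asymp d$ & $k=n$ \\ \midrule
Smallest (histogram) & $d/n$ & $d^{1/5}/n$ & $\sqrt d/n$ & $1/\sqrt n$ \\
Largest (selection) & $d/n$ & $d/n$ & $d/n$ & $\sqrt{d/n}$ \\ \bottomrule
\end{tabular}
\end{table}

The two sides of \eqref{main} agree in order if either $d$ or $k$ is held fixed. For a fixed class, every ERM algorithm has the order $\sqrt k/n$ of the majority algorithm. For a fixed number of folds, every ERM algorithm has the order $d/n$. As the next example shows, this is also the order for the training error.

\begin{example}
By \eqref{VC}, the training error has MSE at most $Cd/n$. Now let $P$ be uniform on $d$ shattered points with fair labels, and let $\lambda=n/d\geq1$. At each point, $ES_n^2=\lambda$ and $ES_n^4\leq4\lambda^2$, so that $E|S_n|\geq\sqrt\lambda/2$ by H\"older's inequality. The bias of the training error has magnitude $d\,E|S_n|/(2n)\geq\frac14\sqrt{d/n}$. Thus, on every class, tenfold CV and the training error have distribution-free MSEs of the same order.
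\end{example}

To do better, the number of folds must grow with the dimension. Let
\[
R=\inf_{m,\,q}\ \sup_P\MSE
\]
be the minimax MSE of CV for a given algorithm.

\begin{coro} \label{cor:folds}
Let $1\leq d\leq n$. Every ERM algorithm on a class of VC dimension $d$ satisfies
\[
c\,d^{1/5}/n\leq R\leq C\,d/n .
\]
For the histogram classifier, $R\asymp d^{1/5}/n$, and a balanced design attains this order if and only if $k\asymp d^{2/5}$. For the selection class, $R\asymp d/n$, which is also the minimax order among all estimators, and a balanced design attains it if and only if $k=O(d)$.
\end{coro}

\begin{example}
For a histogram with $d=n$ cells, the distribution-free MSE of tenfold CV does not tend to zero, and that of leave-one-out is of order $n^{-1/2}$. With about $n^{2/5}$ folds it is of order $n^{-4/5}$.
\end{example}

All the orders between the two extremes occur as well.

\begin{coro} \label{cor:between}
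For any integers $1\leq a\leq d$, there is an ERM algorithm on a class of VC dimension $d$ such that, for all $n\geq d$ and all balanced designs,
\[
\sup_P\MSE\asymp\frac{a+\sqrt{ak}+d/k^2}{n}~.
\]
For this algorithm, $R\asymp(a+a^{2/5}d^{1/5})/n$.
\end{coro}

\section{Summary and further questions} \label{sec:final}

Cross-validation of ERM is limited by the slope of the learning curve when there are few folds, and by near ties when there are many. Both effects are present in every class. Together they imply that, in the distribution-free sense, CV on $n$ observations is worth at most an independent test sample of order $n/d^{1/5}$. With a suitable number of folds it is always worth at least one of order $n/d$, and neither statement can be improved.

These results say everything that the VC dimension alone can say about the order of the MSE, but they do not locate a given class within the range. Linear classifiers would be a natural case to study next. One may also look for a combinatorial parameter that plays the role of $a$ in Corollary \ref{cor:between} for general classes.

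Finally, apart from Proposition \ref{prop:any}, the lower bounds concern averages of hold-out errors with a common test size. They do not cover bias-corrected CV (Burman, 1989), which uses negative weights. Such corrections cannot improve on $d/n$ for the selection class, but they may do better than $d^{1/5}/n$ for favourable classes.

\appendix
\section{Proofs} \label{app:proof}

We repeatedly use H\"older's inequality in the form
\begin{equation} \label{holder}
(EW^2)^3\leq (E|W|)^2\,EW^4 .
\end{equation}

\noindent
Lemma \ref{lem:cov}.
\begin{proof}
By convexity, it suffices to treat equal weights on $K=\lfloor n/m\rfloor$ disjoint sets $I_1,\ldots,I_K$. Let $h_j$ be the fit without $I_j$, and $h_{jl}$ the fit without $I_j\cup I_l$, for $j\neq l$. Put
\[
\xi_j=\tfrac1m\Lambda_{I_j}(h_j)-L(h_j), \qquad
\xi_{jl}=\tfrac1m\Lambda_{I_j}(h_{jl})-L(h_{jl}), \qquad
\bar\xi=\tfrac1K\sum_j\xi_j .
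\]
Then $\CV-L(h_s)=\bar\xi+\frac1K\sum_j\{L(h_j)-L(h_s)\}$, so that $\MSE\leq2E\bar\xi^2+2B$. Moreover, $E\xi_j^2\leq1/(4m)$. If $K=2$, then $m>n/3$ and $E\bar\xi^2\leq 3/(4n)$, which suffices.

Let $K\geq3$. Conditional on the seed and the data outside $I_l$, both $\xi_l$ and $\xi_{lj}$ have mean zero, while $\xi_{jl}$ is fixed. The same holds with $j$ and $l$ interchanged. Hence
\[
E(\xi_j\xi_l)=E\{(\xi_j-\xi_{jl})(\xi_l-\xi_{lj})\}.
\]
Conditional on the seed and the data outside $I_j$, the difference $\xi_j-\xi_{jl}$ is a mean of $m$ independent centred terms, so that $E(\xi_j-\xi_{jl})^2\leq V/m$. The Cauchy--Schwarz inequality gives $E(\xi_j\xi_l)\leq V/m$. Since $mK\geq n/2$, we obtain $E\bar\xi^2\leq1/(2n)+V/m$.
\end{proof}

\noindent
Lemma \ref{lem:stab}.
\begin{proof}
Suppose $k\geq3$, so that $n-2m\geq n/3$. Let $h=h_{s\setminus I}$ and $h'=h_{s\setminus(I\cup I')}$, and put
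\[
G=\tfrac1m\{\Lambda_I(h')-\Lambda_I(h)\}-\{L(h')-L(h)\}.
\]
Since $h$ minimises $\Lambda_{s\setminus I}$ and $h_s$ minimises $\Lambda_s$, we have
\[
\Lambda_I(h')-\Lambda_I(h)\leq\Lambda_s(h')-\Lambda_s(h)\leq\Lambda_s(h')-\Lambda_s(h_s).
\]
Consequently, the positive part of $G$ satisfies
\begin{equation} \label{Gplus}
G_+\leq\tfrac1m\{\Lambda_s(h')-\Lambda_s(h_s)\}+\{L(h)-L^*\},
\end{equation}
because both terms on the right are non-negative.

Let $\lambda_r$ be the expected minimum total loss on $r$ observations. Averaging $\min\Lambda_J\leq\Lambda_J(h_s)$ over all $J\subset s$ of size $r$ gives $\lambda_r\leq r\lambda_n/n$. As $h'$ is independent of the data in $I\cup I'$, it follows that
\[
E\{\Lambda_s(h')-\Lambda_s(h_s)\}=\lambda_{n-2m}+2m\,EL(h')-\lambda_n
\leq2m\{EL(h')-\lambda_n/n\}\leq4m\omega .
\]
Thus $EG_+\leq5\omega$ by \eqref{Gplus}, and $E|G|\leq10\omega$ since $EG=0$.

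Let $E'$ denote expectation given the seed and the data outside $I$. Under $E'$, the variable $G$ is a mean of $m$ independent centred terms, bounded by 2 in absolute value, with variance $v=\Var_Z\{\ell(h,Z)-\ell(h',Z)\}\leq1$. Therefore
\[
E'G^2=v/m \qquad\text{and}\qquad E'G^4\leq(4mv+3m^2v^2)/m^4\leq7v/m^2 .
\]
By \eqref{holder}, $v\leq\sqrt{7m}\,E'|G|$. Hence $Ev\leq10\sqrt7\,\omega\sqrt m\leq27\,\omega\sqrt m$.
\end{proof}

\noindent
Proposition \ref{prop:upper} and Corollary \ref{cor:upper}.
\begin{proof}
The excess risks of $h_{s\setminus I}$ and $h_s$ are non-negative, so that $B\leq2\omega^2$. Lemmas \ref{lem:cov} and \ref{lem:stab} now give the proposition. For the corollary, $L(h_J)-L^*$ is at most twice the uniform deviation $\sup_h|\Lambda_J(h)/|J|-L(h)|$, and $L^*-\Lambda_s(h_s)/n$ is at most the uniform deviation on $s$. By \eqref{VC}, condition \eqref{omega} holds with $\omega=C\sqrt{d/n}$.
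\end{proof}

\noindent
Proposition \ref{prop:any}.
\begin{proof}
We first record two binomial facts. Let $p(u)$ be the probability function of the binomial distribution with parameters $n$ and $\frac12$, and let $Q(u)=\sum_{v\geq u}p(v)$. Put $\gamma=\frac1{12}\sqrt{d/n}$ and $t_0=\lceil n/2+n\gamma\rceil$. Then
\begin{equation} \label{binom}
Q(t_0)\geq\frac1{8M} \qquad\text{and}\qquad p(u+1)\leq e^{-4\gamma}p(u)\quad\text{for } u\geq t_0 .
\end{equation}
The second holds because $(n-u)/(u+1)\leq(1-2\gamma)/(1+2\gamma)\leq e^{-4\gamma}$. For the first, divide $n$ fair signs into $b=\lceil d/4\rceil$ blocks, each of size at least $n/(2b)$. By the Paley--Zygmund inequality and symmetry, a sum of $r$ fair signs is at least $\sqrt r/2$ with probability at least $3/32>1/16$. This happens in all the blocks with probability at least $16^{-b}\geq1/(8M)$. The total is then at least $\sqrt{nb/8}\geq\sqrt{nd/32}\geq2n\gamma$, as required.

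Let $t$ be the largest integer with $Q(t)\geq1/(8M)$, so that $t_0\leq t\leq n$. Let $\rho=e^{2\gamma}<2$, and let $p'$ be the binomial probability function with success probability
\[
\rho/(1+\rho)=\tfrac12+\delta, \qquad\text{where}\quad \delta=\tfrac12\tanh\gamma\geq\gamma/4 .
\]
Define $\theta\in(0,1)$ by $\theta p'(t)=(1-\theta)p(t)$.

Draw $P$ from the following prior. Each coordinate is independently declared good with probability $\theta$. Given this, $Y=1$ and the coordinates of $X$ are independent, with mean $\frac12+\delta$ if good and $\frac12$ otherwise. Let $T_j$ be the number of observations classified correctly by coordinate $j$. Marginally, the $T_j$ are independent with probability function
\[
f(u)=(1-\theta)\,p(u)\,(1+\rho^{u-t}).
\]
Given the sample and the seed, the odds that $j$ is good are $\rho^{T_j-t}$. Any ERM algorithm selects a coordinate with $T_j=T_{\max}=\max_l T_l$.

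Since $f$ is stochastically larger than $p$, we have $\Pr(T_{\max}\geq t)\geq1-e^{-1/8}>0.11$. On the other hand, \eqref{binom} gives $Q(t+1+j)\leq\rho^{-2j}Q(t+1)$, so that summation by parts yields
\begin{align*}
\sum_{u>t}p(u)\rho^{u-t}
&=\rho\Big\{Q(t+1)+\sum_{j\geq1}(\rho^j-\rho^{j-1})Q(t+1+j)\Big\} \\
&\leq(1+\rho)\,Q(t+1)\leq\frac3{8M}~.
\end{align*}
Let $w=\lceil2/\gamma\rceil$. Using \eqref{binom} once more,
\[
\Pr(T_{\max}>t+w)\leq2M\sum_{u>t+w}p(u)\rho^{u-t}\leq\tfrac34\rho^{-w}\leq\tfrac34e^{-4}<0.02 .
\]
Hence, with probability at least $0.09$, the odds that the selected coordinate is good lie between 1 and $\rho^w\leq e^5$. Its risk is $\frac12-\delta$ if it is good and $\frac12$ otherwise, so the posterior variance of $L(h_s)$ is then at least $c\delta^2$. The Bayes MSE of any estimator is thus at least $c\delta^2\geq c\,d/n$.
\end{proof}

\noindent
Lemma \ref{lem:tie}.
\begin{proof}
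Fix a test set $I$, and write $h=h_{s\setminus I}$. We first remove the tie-breaking rule. Given the training data and the seed, let $j$ and $j'$ be any two minimisers of $\Lambda_{s\setminus I}$. Interchange these two coordinates in the loss vectors of all the test observations. This preserves their distribution, leaves $\cT$ unchanged, and interchanges $\Lambda_I(j)$ with $\Lambda_I(j')$. The joint distribution of $\Lambda_I(h)$ and $\cT$ is therefore the same for all ERM algorithms. To compute $E\{\Lambda_I(h)\mid\cT\}$, we may assume that $h$ is drawn uniformly from the minimisers.

Let $E'$ denote expectation given the unordered sample of loss vectors, which determines $\cT$, $j_1$, $j_2$, $\Gamma$ and $N$. Under $E'$, the test observations are a simple random sample of size $m$. Suppose $\Gamma\leq g$, and put $D=\Lambda_I(j_2)-\Lambda_I(j_1)$.

Since $\Lambda_s(h)\geq\Lambda_s(j_1)$ and $\Lambda_{s\setminus I}(h)\leq\Lambda_{s\setminus I}(j_1)$, we always have $\Lambda_I(h)\geq\Lambda_I(j_1)$. If $h\neq j_1$, the same reasoning gives $\Lambda_I(h)\geq\Lambda_I(j_2)$. If $D\geq\Gamma$, then $j_2$ is at least as good as $j_1$ on the training set, and so $h\neq j_1$ with probability at least $\frac12$. As $D$ is an integer, it follows that
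\begin{equation} \label{pess}
E'\Lambda_I(h)-\tfrac mn\Lambda_s(j_1)\geq\tfrac12E'\{D\,\I(D\geq\Gamma)\}\geq\tfrac12\{E'D_+-(g-1)\}.
\end{equation}

Now $D$ is a sample total from $n$ values in $\{-1,0,1\}$, whose sum is $\Gamma$ and whose sum of squares is $N$. Since $\Gamma\leq g\leq 2\sqrt m$, we have $0\leq E'D=m\Gamma/n\leq\sqrt m$. Moreover,
\[
E'D^2=\frac{m(n-m)}{n(n-1)}N+\frac{m(m-1)}{n(n-1)}\Gamma^2\geq\frac{mN}{2n}~.
\]
The mean of a convex function of a sample total is no larger without replacement than with replacement (Hoeffding, 1963, Theorem 4), which gives $E'D^4\leq Cm^2$. By \eqref{holder}, for an absolute constant $c_1\in(0,1)$,
\[
E'D_+\geq\tfrac12E'|D|\geq c_1\sqrt m\,(N/n)^{3/2}.
\]
Let $c_0=c_1/24$. On $\cE$, Jensen's inequality gives $E\{(N/n)^{3/2}\mid\cT\}\geq\frac18$. Since $g-1\leq c_0\sqrt m$, the conditional mean of the right-hand side of \eqref{pess} given $\cT$ is then at least $c_0\sqrt m$. Dividing by $m$ and averaging over $I$, we obtain
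\[
E(\CV\mid\cT)-\tfrac1n\Lambda_s(j_1)\geq c_0/\sqrt m \qquad\text{on } \cE .
\]
Finally, $L(h_s)=\frac12$ and $x^2\geq\frac12(x+y)^2-y^2$, so that
\[
\MSE\geq E\{E(\CV\mid\cT)-\tfrac12\}^2\geq\frac{c_0^2}{2m}\Pr(\cE)-E\{\tfrac12-\tfrac1n\Lambda_s(j_1)\}^2 .
\]
The last expectation is at most $C(\log M)/n$, by Hoeffding's inequality and a union bound over the $M$ classifiers.
\end{proof}

\noindent
Proposition \ref{prop:select}.
\begin{proof}
Let $C_0\geq1$ be a large absolute constant. If $k\leq C_0d$, the result follows from Proposition \ref{prop:any}. Suppose $k>C_0d$, so that $n>C_0d$ as well. Let $Y=1$, and let $X$ be uniform on $\{0,1\}^M$. This $P$ is symmetric, and the numbers $T_j$ of correct classifications are independent with probability function $p$. We use $Q$, $\gamma$ and $t_0$ as in \eqref{binom}.

Let $T'\geq T''$ be the two largest of the $T_j$, so that $\Gamma=T'-T''$. By \eqref{binom}, each half of the coordinates contains some $T_j\geq t_0$ with probability at least $1-e^{-1/16}$. By Hoeffding's inequality, $\Pr(T'>5n/8)\leq2^de^{-n/32}$. For $C_0$ large enough, the event
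\[
\mathcal F=\{t_0\leq T''\leq5n/8\}
\]
therefore has probability at least $\frac12(1-e^{-1/16})^2$.

Given all the $T_j$, the sets of observations classified correctly by the different coordinates are independent and uniform among the sets of their sizes. Writing $\alpha'=T'/n$ and $\alpha''=T''/n$, we have on $\mathcal F$
\[
E(N\mid\cT)=n\{\alpha'(1-\alpha'')+(1-\alpha')\alpha''\}\geq n\min(\alpha'',1-\alpha'')\geq3n/8 .
\]

To bound the gap, add independent uniform variables on $[0,1)$ to the $T_j$. Given that the second largest of these sums equals $\tau$, the largest is distributed as a single sum conditioned to exceed $\tau$. Since $T''=\lfloor\tau\rfloor$, it follows from \eqref{binom} that, on $\mathcal F$,
\[
\Pr(\Gamma>g\mid\tau)\leq\frac{Q(T''+1+g)}{Q(T''+1)}\leq e^{-4\gamma g}.
\]
Here $\gamma g\leq2\gamma\sqrt m=\frac16\sqrt{d/k}\leq1$. Hence
\[
\Pr(\cE)\geq\Pr(\mathcal F)\,(1-e^{-4\gamma g})\geq c\,\gamma g\geq c\sqrt{dm/n}~.
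\]
Lemma \ref{lem:tie} gives $\MSE\geq(c\sqrt{dk}-Cd)/n$, with constants that do not depend on $C_0$. Increasing $C_0$ if necessary, this is at least $c\sqrt{dk}/(2n)$, which proves the result since $k>d$.
\end{proof}

\noindent
Lemma \ref{lem:walk}.
\begin{proof}
(a) The steps of $S_r$ are $\pm1$ with probabilities $p_\pm=\mu(1\pm\beta)/2$, and 0 otherwise. Only the steps from or to 0 change the value of $\I(S<0)+\frac12\I(S=0)$, so that
\[
2\{e(r)-e(r+1)\}=(p_+-p_-)\Pr(S_r=0)+p_+\Pr(S_r=-1)-p_-\Pr(S_r=1).
\]
Reversing the signs of all the steps shows that the last two terms cancel.

(b) Let $N_r$ be the number of non-zero steps, which is binomial with parameters $r$ and $\mu$. Given $N_r=\nu$, the probability of a sequence of signs with sum $j\leq0$ is its probability under fair signs, multiplied by
\[
(1+\beta)^{(\nu+j)/2}(1-\beta)^{(\nu-j)/2}\leq(1-\beta^2)^{\nu/2}.
\]
A sum of $\nu$ fair signs takes any given value with probability at most $(\nu+1)^{-1/2}$. Both claims now follow from the Cauchy--Schwarz inequality, since
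\[
E(1-\beta^2)^{N_r}=(1-\mu\beta^2)^r\leq\exp(-r\mu\beta^2)
\qquad\text{and}\qquad E\frac1{N_r+1}\leq\frac1{r\mu}~.
\]

(c) For even $r$, the count $N_r$ is even with probability $\frac12\{1+(1-2\mu)^r\}\geq\frac12$. It exceeds $4n\mu$ with probability at most $\frac14$. For even $\nu\leq4n\mu$,
\[
\Pr(S_r=0\mid N_r=\nu)=\binom{\nu}{\nu/2}2^{-\nu}(1-\beta^2)^{\nu/2}\geq\frac1{\sqrt{8n\mu}}\cdot\frac12~.
\]
Hence $\Pr(S_r=0)\geq1/(8\sqrt{8n\mu})\geq1/(24\sqrt{n\mu})$.
\end{proof}

\noindent
Proposition \ref{prop:lower}.
\begin{proof}
First put all the mass on one shattered point, with a fair label. This $P$ is symmetric with $M=2$ and $N=n$, and $\Gamma$ is the absolute value of a sum of $n$ fair signs. Since $1\leq g\leq2\sqrt n$, we have $\Pr(\Gamma\leq g)\geq cg/\sqrt n$. Lemma \ref{lem:tie} gives $\MSE\geq(c\sqrt k-C)/n$. Thus, for an absolute constant $k_0$,
\begin{equation} \label{lowvar}
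\sup_P\MSE\geq c\sqrt k/n \qquad\text{if } k\geq k_0 .
\end{equation}

Next, give mass $\mu=1/d$ to each of $d$ shattered points, and let $\beta=\frac12\sqrt{d/n}$. Draw the $d$ Bayes labels independently and uniformly. If the votes at a point are tied, its Bayes label is still uniform given the training data and the seed. Averaged over this prior, every ERM algorithm trained on $r$ observations therefore has expected excess risk $d\mu\beta\,e(r)$. By Lemma \ref{lem:walk}(a), the average bias is
\[
E\{\CV-L(h_s)\}=\tfrac12d\mu^2\beta^2\sum_{r=n-m}^{n-1}\Pr(S_r=0)=\frac1{8n}\sum_{r=n-m}^{n-1}\Pr(S_r=0).
\]
If $m\geq2$, at least $m/3$ of these $r$ are even. Lemma \ref{lem:walk}(c) and Jensen's inequality then give
\begin{equation} \label{lowbias}
\sup_P\MSE\geq c\,d/(nk^2) \qquad\text{if } m\geq2 .
\end{equation}

For $m\geq2$, the result follows from \eqref{lowvar} and \eqref{lowbias}, since $\sqrt k\leq k_0^{5/2}d/k^2$ when $k<k_0$. For $m=1$, we have $k=n$ and $d/k^2\leq1$, so \eqref{lowvar} suffices if $n\geq k_0$. If $n<k_0$, use the first distribution again. With probability $2^{1-n}$ all the labels agree, in which case $\CV=0$ and $L(h_s)=\frac12$. The MSE is then at least an absolute constant.
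\end{proof}

\noindent
Proposition \ref{prop:hist}.
\begin{proof}
Let cell $x$ have parameters $(\mu_x,\beta_x)$ and vote difference $S_{x,r}$, and ignore the cells of zero mass. Of the masses, we use only $\sum_x\mu_x\leq1$. Let $W_{x,r}$ indicate that the fit on $r$ observations differs from the Bayes label in cell $x$. Its excess risk is $F_r=\sum_x\mu_x\beta_xW_{x,r}$. We bound $V$ and $B$ in Lemma \ref{lem:cov}.

For $V$, let $k\geq 3$ and $r=n-2m\geq n/3$. Fix a cell and drop its index. Since $e(r+m)\leq e(r)$,
\[
\Pr(W_r\neq W_{r+m})\leq2\Pr(W_r=1,\,W_{r+m}=0).
\]
The coin is shared, so the last event requires $S'\geq1$ and $-S'\leq S_r\leq0$, where $S'=S_{r+m}-S_r$ is independent of $S_r$. Given $S'$, this allows at most $2|S'|$ values of $S_r$. Since $E|S'|\leq\sqrt{m\mu}+m\mu\beta$, Lemma \ref{lem:walk}(b) gives
\[
\Pr(W_r\neq W_{r+m})\leq4\,\frac{\sqrt{m\mu}+m\mu\beta}{\sqrt{r\mu}}\,e^{-r\mu\beta^2/2}
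\leq4\sqrt{\frac mr}+\frac{4m}r\leq C\sqrt{\frac mn}~.
\]
The variance of the difference of two losses is at most the mass on which the classifiers disagree. Hence $V\leq C\sqrt{m/n}$, and $V/m\leq C\sqrt k/n$.

For $B$, we treat the mean and the variance of $F_r$ separately. By Lemma \ref{lem:walk}(a) and (b), and $ue^{-u/2}\leq1$,
\[
0\leq EF_r-EF_{r+1}=\tfrac12\sum_x\mu_x^2\beta_x^2\Pr(S_{x,r}=0)\leq r^{-3/2}\sum_x\sqrt{\mu_x}\leq r^{-3/2}\sqrt d~.
\]
Summing over $n-m\leq r<n$ gives $(EF_{n-m}-EF_n)^2\leq8d/(nk^2)$.

Given the cell counts, the $W_{x,r}$ are independent. The conditional mean of each is a non-increasing function of its own count, by Lemma \ref{lem:walk}(a) with $\mu=1$. Given the count of one cell, the count of any other is binomial and stochastically non-increasing in the former. Chebyshev's association inequality therefore shows that the $W_{x,r}$ have non-positive covariances. By Lemma \ref{lem:walk}(b),
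\[
\Var(F_r)\leq\sum_x\mu_x^2\beta_x^2\exp(-r\mu_x\beta_x^2/2)\leq\frac1r\sum_x\mu_x\leq\frac1r~.
\]
Consequently,
\[
B\leq(EF_{n-m}-EF_n)^2+2\Var(F_{n-m})+2\Var(F_n)\leq\frac{8d}{nk^2}+\frac6n~,
\]
and Lemma \ref{lem:cov} completes the proof.
\end{proof}

\noindent
Corollary \ref{cor:folds}.
\begin{proof}
Writing $k=u\,d^{2/5}$, we have $\sqrt k+d/k^2=d^{1/5}(u^{1/2}+u^{-2})$. This is at least $d^{1/5}$, and it is of that order exactly when $u\asymp1$. Such a $k$ is available, by taking $m=\max\{1,\lfloor n/(2d^{2/5})\rfloor\}$. Likewise, $d+\sqrt{dk}\asymp d$ exactly when $k=O(d)$, which holds for $m=\lfloor n/2\rfloor$. The claims follow from Corollary \ref{cor:upper} and Propositions \ref{prop:any}--\ref{prop:hist}.
\end{proof}

\noindent
Corollary \ref{cor:between}.
\begin{proof}
Let the feature space be the disjoint union of $\{0,1\}^{2^a}$ and $d-a$ cells. A classifier consists of a member of the selection class on the first part and an arbitrary labelling of the second. The VC dimensions add up to $d$. Use any ERM algorithm on the first part and the histogram classifier on the second, which together form an ERM algorithm.

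The loss is the sum of its restrictions to the two parts, and $\CV-L(h_s)$ splits accordingly. For the first part, \eqref{omega} holds with $\omega=C\sqrt{a/n}$, since there are only $2^a$ loss functions. Proposition \ref{prop:upper} then bounds its MSE by $C(a+\sqrt{ak})/n$. For the second part, the proof of Proposition \ref{prop:hist} applies as it stands, since it requires only $\sum_x\mu_x\leq1$. This gives the upper bound.

The lower bound holds for every design, by Proposition \ref{prop:lower} for the whole class and Proposition \ref{prop:select} for the distributions supported on the first part. Finally, $\sqrt{ak}+d/k^2$ is smallest in order at $k\asymp(d^2/a)^{1/5}$, where it is of order $a^{2/5}d^{1/5}$. Such a $k$ is available because $1\leq(d^2/a)^{1/5}\leq n$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{arlot} Arlot, S. and Celisse, A. (2010). A survey of cross-validation procedures for model selection. \textit{Statistics Surveys}, 4:40-79.

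\bibitem{blum} Blum, A., Kalai, A. and Langford, J. (1999). Beating the hold-out: Bounds for $K$-fold and progressive cross-validation. \textit{Conference on Computational Learning Theory}.

\bibitem{burman} Burman, P. (1989). A comparative study of ordinary cross-validation, $v$-fold cross-validation and the repeated learning-testing methods. \textit{Biometrika}, 76:503-514.

\bibitem{caponnetto} Caponnetto, A. and Rakhlin, A. (2006). Stability properties of empirical risk minimization over Donsker classes. \textit{Journal of Machine Learning Research}, 7:2565-2583.

\bibitem{cornec} Cornec, M. (2017). Concentration inequalities of the cross-validation estimator for empirical risk minimizer. \textit{Statistics}, 51:43-60.

\bibitem{devroye} Devroye, L. and Wagner, T. (1979). Distribution-free inequalities for the deleted and holdout error estimates. \textit{IEEE Transactions on Information Theory}, 25:202-207.

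\bibitem{feldman} Feldman, V., Kale, S., Raman, V., Talwar, K. and Tewari, A. (2026). A unified framework for probability estimation of data-dependent events. arXiv:2610.41244.

\bibitem{gastpar} Gastpar, M., Nachum, I., Shafer, J. and Weinberger, T. (2024). Fantastic generalization measures are nowhere to be found. \textit{International Conference on Learning Representations}.

\bibitem{hoeffding} Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \textit{Journal of the American Statistical Association}, 58:13-30.

\bibitem{kale} Kale, S., Kumar, R. and Vassilvitskii, S. (2011). Cross-validation and mean-square stability. \textit{Innovations in Computer Science}.

\bibitem{kearns} Kearns, M. and Ron, D. (1999). Algorithmic stability and sanity-check bounds for leave-one-out cross-validation. \textit{Neural Computation}, 11:1427-1453.

\bibitem{kohavi} Kohavi, R. (1995). A study of cross-validation and bootstrap for accuracy estimation and model selection. \textit{International Joint Conference on Artificial Intelligence}.

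\bibitem{kumar} Kumar, R., Lokshtanov, D., Vassilvitskii, S. and Vattani, A. (2013). Near-optimal bounds for cross-validation via loss stability. \textit{International Conference on Machine Learning}.

\bibitem{nachum} Nachum, I., Urbanke, R. and Weinberger, T. (2026). Minimax limits of $k$-fold cross-validation via majority. arXiv:2605.25859.

\bibitem{rogers} Rogers, W. and Wagner, T. (1978). A finite sample distribution-free performance bound for local discrimination rules. \textit{The Annals of Statistics}, 6:506-514.

\bibitem{stone} Stone, M. (1974). Cross-validatory choice and assessment of statistical predictions. \textit{Journal of the Royal Statistical Society, Series B}, 36:111-147.

\bibitem{vaart} van der Vaart, A. and Wellner, J. (1996). \textit{Weak Convergence and Empirical Processes}. Springer, New York.

\end{thebibliography}
\end{document}
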